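\documentclass{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Lie}{Lie}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}_{\tilde f}}
\begin{document}

\title{A Short Proof of the Converse Theorem for Incremental Exponential
Stability on Finsler Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Duan proved that a forward complete, globally Lipschitz
$\mathcal{C}^2$ system on a complete Riemannian manifold is uniformly globally
incrementally exponentially stable if and only if it has an exponentially
decreasing Finsler-Lyapunov function. We give a short proof, including the
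$\mathcal{C}^1$ regularity of the function for exponents $p>1$. The function
is defined by one scalar equation, and its lower bound follows from the
fundamental theorem of calculus. No lower estimate of the flow is needed, and
no connection, geodesic or smoothing argument is used. The proof therefore
applies to every forward complete $\mathcal{C}^2$ system on a connected Finsler
manifold, with no Lipschitz bound and no completeness of the metric.
\end{abstract}

\section{Introduction and Motivation}

Incremental stability compares the solutions of a system with one another. It
can be certified by a Lyapunov function of two states \cite{angeli}, or through
the linearization along all trajectories, as in the contraction analysis of
W.~Lohmiller and J.-J.~Slotine \cite{lohmiller}. F.~Forni and R.~Sepulchre
\cite{forni} turned the second approach into a Lyapunov theory on the tangent
bundle, whose certificates are called Finsler-Lyapunov functions (FLFs).

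Converse theorems assert that such certificates exist. For autonomous systems
on $\R^n$ with bounded derivatives of orders one to three, one was obtained by
V.~Andrieu \textit{et al.} \cite[Proposition 4]{andrieu}; see also
\cite{kawano} for the relation between the two kinds of Lyapunov function.
D.~Wu and G.-R.~Duan \cite[Theorem 3]{wuduan} treated globally Lipschitz time
varying systems on complete Riemannian manifolds. Their result, recalled as
Theorem~\ref{thm:WD} below, is the subject of this paper.

Two classical constructions are available, and each leaves a difficulty. The
first, due to J.~L.~Massera \cite{massera} and used in \cite{wuduan}, integrates
the size of a solution over time. The integral is regular, but to bound it from
below one must show that solutions cannot decay too fast. This is where
\cite{wuduan} needs parallel transport, the first variation of arc length and
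the Lipschitz hypothesis. The second construction takes a weighted supremum
over time \cite{yoshizawa}. Its bounds are immediate, but it need not be
differentiable, and a separate smoothing argument is required
\cite{teel,kellett}. This raises two questions.

\begin{itemize}
\item[\textbf{Q1}] Is there a construction that needs neither a lower estimate
of the flow nor smoothing?
\item[\textbf{Q2}] Does the theorem depend on the Lipschitz hypothesis and on
the Riemannian tools attached to it?
\end{itemize}

The answers are yes and no, respectively, and one argument gives both.

\begin{itemize}
\item We replace the supremum of a function $y(\tau)$ by the level $r$ at which
$\int (y-r)_+^2(1+\dot y^2)\,\mathrm{d}\tau$ takes a prescribed value. This
level is $\mathcal{C}^1$ in the data by the implicit function theorem. Because
of the weight $1+\dot y^2$, a descent of $y$ contributes a definite amount to
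the integral however fast it is, and this gives the lower bound in one line.
\item We obtain the theorem for all forward complete $\mathcal{C}^2$ systems on
connected Finsler manifolds, with an arbitrarily small loss in rate and
overshoot (Theorems~\ref{thm:direct} and~\ref{thm:converse}). The asymptotic
converse theorem of \cite{wuduan}, which assumes a $\mathcal{KL}$ bound that is
uniformly differentiable at zero, follows as a corollary.
\end{itemize}

Besides calculus, we use only uniqueness and differentiable dependence on
initial data for ordinary differential equations \cite[Chapter V]{hartman}.

\begin{notation}
$\X$: a connected smooth manifold of positive finite dimension; $T\X$: its
tangent bundle; $\psi_*$: the tangent map of $\psi$; $\R_+=[0,\infty)$;
$a_+=\max\{a,0\}$, and $a_+^m=(a_+)^m$; $\mathcal{K}$, $\mathcal{K}_\infty$,
$\mathcal{KL}$: the usual classes of comparison functions \cite{khalil}.
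Derivatives at time $0$ are one-sided. Results of \cite{wuduan} are numbered as
in its corrected arXiv version.
\end{notation}

\section{Preliminaries}

Let $\X$ carry a Finsler structure, that is, a continuous function
$|\cdot|:T\X\to\R_+$ which is smooth and positive off the zero section, and
convex and positively homogeneous of degree one on each fibre. The norm of a
Riemannian metric is an example. The distance $d(x_1,x_2)$ is the infimum of
the lengths $\int|\gamma'|$ of piecewise $\mathcal{C}^1$ curves from $x_1$ to
$x_2$. We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,t),\qquad x\in\X,\ t\ge0 .
\end{equation}
Throughout, $f$ is at least $\mathcal{C}^1$ and the system is forward complete.
Its flow is written $\phi(\tau;t,x)$.

\begin{definition}
The system \eqref{eq:sys} is \emph{uniformly globally incrementally
exponentially stable (UGIES)}, with constants $K\ge1$ and $\lambda>0$, if
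\begin{equation}\label{eq:ugies}
d(\phi(\tau;t,x_1),\phi(\tau;t,x_2))\le Ke^{-\lambda(\tau-t)}d(x_1,x_2)
\qquad(\tau\ge t\ge0,\ x_1,x_2\in\X).
\end{equation}
\end{definition}

The \emph{Lie transport} of $v\in T\X$ is
$\Lie(v)(\tau,t)=\phi(\tau;t,\cdot)_*v$. It is the flow of the \emph{complete
lift} $\tilde f$ of $f$, which in bundle coordinates $v=(x,\xi)$ is the system
\[
\dot x=f(x,t),\qquad \dot\xi=\frac{\partial f}{\partial x}(x,t)\,\xi .
\]
Thus the transport is linear and injective on each fibre, and
\begin{equation}\label{eq:flow}
\Lie\bigl(\Lie(v)(s,t)\bigr)(\tau,s)=\Lie(v)(\tau,t)\qquad(\tau\ge s\ge t).
\end{equation}
If $f$ is $\mathcal{C}^2$, then $\tilde f$ is $\mathcal{C}^1$, so
$\Lie(v)(\tau,t)$ is $\mathcal{C}^1$ in $(\tau,t,v)$.

\begin{definition}
A \emph{candidate FLF} of exponent $p\ge1$ is a continuous function
$V:\R_+\times T\X\to\R$ such that, for some $c_1,c_2>0$,
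\begin{equation}\label{eq:bounds}
c_1|v|^p\le V(t,v)\le c_2|v|^p\qquad(t\ge0,\ v\in T\X).
\end{equation}
Its timed Lie derivative $\Lf V(t,v)$ is the derivative of
$\tau\mapsto V(\tau,\Lie(v)(\tau,t))$ at $\tau=t$. We call $V$ an \emph{FLF of
rate $k$} if this derivative exists everywhere and
\begin{equation}\label{eq:decay}
\Lf V(t,v)\le-kV(t,v).
\end{equation}
\end{definition}

We can now state the result to be reproved.

\begin{theorem}[Wu and Duan {\cite[Theorem 3]{wuduan}}]\label{thm:WD}
Let $\X$ be a complete Riemannian manifold and let $p\ge1$. Let $f$ be
$\mathcal{C}^2$ and globally Lipschitz, in the sense that
$|P_x^zf(x,t)-f(z,t)|\le Ld(x,z)$ for a constant $L$, where $P_x^z$ denotes
parallel transport along a geodesic from $x$ to $z$. Then \eqref{eq:sys} is
UGIES if and only if it has an FLF of exponent $p$ and of some rate $k>0$. The
FLF can be taken $\mathcal{C}^1$ whenever $v\mapsto|v|^p$ is $\mathcal{C}^1$.
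\end{theorem}

The last condition forces $p>1$, since $c\mapsto|cv|$ has a corner at $c=0$
when $v\ne0$. Hence Theorem~\ref{thm:WD} is contained in
Theorems~\ref{thm:direct} and~\ref{thm:converse} below.

\section{Complete Lift and the Direct Theorem}

Distances and tangent vectors are related by a standard fact of metric geometry
(see \cite{burago} for background). We include its proof.

\begin{lemma}\label{lem:lip}
Every $\mathcal{C}^1$ curve $\gamma$ in $\X$ satisfies
\begin{equation}\label{eq:speed}
|\gamma'(0)|=\lim_{s\to0+}\frac{d(\gamma(0),\gamma(s))}{s}.
\end{equation}
Consequently, for any constants $K\ge1$ and $\lambda\ge0$, the estimate
\eqref{eq:ugies} is equivalent to
\begin{equation}\label{eq:lin}
|\Lie(v)(\tau,t)|\le Ke^{-\lambda(\tau-t)}|v|
\qquad(\tau\ge t\ge0,\ v\in T\X).
\end{equation}
\end{lemma}

\begin{proof}
Take a chart with $\gamma(0)=0$ and put $\|\xi\|=|(0,\xi)|$. Given $\eta>1$,
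continuity and homogeneity give
$\eta^{-1}\|\xi\|\le|(z,\xi)|\le\eta\|\xi\|$ for all $\xi$ and all $z$ in a
small closed $\|\cdot\|$-ball $B$ about $0$. Let $z\in B$. The straight segment
shows that $d(0,z)\le\eta\|z\|$. Any curve from $0$ to $z$ stays in $B$ until it
first meets the sphere of radius $\|z\|$, so its length is at least
$\eta^{-1}\|z\|$. Thus $d(0,z)/\|z\|\to1$ as $z\to0$, which gives
\eqref{eq:speed}.

If \eqref{eq:ugies} holds, apply \eqref{eq:speed} to a curve with
$\gamma'(0)=v$ and to its image under $\phi(\tau;t,\cdot)$ to get
\eqref{eq:lin}. If \eqref{eq:lin} holds, then $\phi(\tau;t,\cdot)$ multiplies
the length of each curve by at most $Ke^{-\lambda(\tau-t)}$, and taking the
infimum over curves gives \eqref{eq:ugies}.
\end{proof}

The direct half of Theorem~\ref{thm:WD} follows as in \cite{forni,wuduan}.

\begin{theorem}\label{thm:direct}
If \eqref{eq:sys} has an FLF of exponent $p$ and rate $k\ge0$, then
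\eqref{eq:ugies} holds with $K=(c_2/c_1)^{1/p}$ and $\lambda=k/p$. In
particular, the system is UGIES if $k>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:flow} and \eqref{eq:decay}, $e^{k\tau}V(\tau,\Lie(v)(\tau,t))$ is
nonincreasing in $\tau$. With \eqref{eq:bounds} this gives
$c_1|\Lie(v)(\tau,t)|^p\le c_2e^{-k(\tau-t)}|v|^p$, and Lemma~\ref{lem:lip}
applies.
\end{proof}

\section{Converse Contraction Theorems}

We turn to the converse half. Its relation to earlier arguments is discussed
after the proof.

\begin{theorem}\label{thm:converse}
Let \eqref{eq:sys} be a forward complete $\mathcal{C}^2$ system on a connected
Finsler manifold, and suppose that it is UGIES with constants $K,\lambda$. For
all $p\ge1$, $\mu\in(0,\lambda)$ and $\varepsilon>0$ there is a continuous
function $V:\R_+\times T\X\to\R$ such that
\begin{enumerate}
\item $e^{-p\varepsilon}|v|^p\le V(t,v)\le K^p|v|^p$;
\item $\Lf V$ exists everywhere and $\Lf V\le-p\mu V$.
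\end{enumerate}
Moreover, $V$ is $\mathcal{C}^1$ on $\{v\neq0\}$, and everywhere if $p>1$.
\end{theorem}

\begin{proof}
For $t\ge0$, $v\ne0$ and $r\in\R$, put
\begin{equation}\label{eq:A}
y(\tau)=\mu\tau+\log|\Lie(v)(\tau,t)|,\qquad
A(t,v,r)=\int_t^\infty\bigl(y(\tau)-r\bigr)_+^2
\bigl(1+\dot y(\tau)^2\bigr)\,\mathrm{d}\tau .
\end{equation}
We shall take $V=0$ on the zero section and, elsewhere,
\begin{equation}\label{eq:V}
V(t,v)=e^{p(R(t,v)-\mu t)},\qquad\text{where }R(t,v)\text{ solves}\quad
A(t,v,R)=\varepsilon^3/3 .
\end{equation}

\textbf{Step 1} (existence and bounds): By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:y}
y(\tau)\le y(t)+\log K-(\lambda-\mu)(\tau-t).
\end{equation}
So the integrand in \eqref{eq:A} vanishes for large $\tau$, locally uniformly
in $(t,v,r)$. Both $y$ and
$\dot y=\mu+(\Lf\log|\cdot|)(\tau,\Lie(v)(\tau,t))$ are $\mathcal{C}^1$ in
$(\tau,t,v)$, because $\tilde f$ and its flow are $\mathcal{C}^1$. Hence $A$ is
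$\mathcal{C}^1$, and
$\partial_rA=-2\int_t^\infty(y-r)_+(1+\dot y^2)\,\mathrm{d}\tau$ is negative
wherever $A>0$.

By \eqref{eq:y}, $A=0$ at $r=y(t)+\log K$. On the other hand,
$1+\dot y^2\ge-\dot y$ gives
\begin{equation}\label{eq:key}
A(t,v,r)\ge-\int_t^\infty(y-r)_+^2\,\dot y\,\mathrm{d}\tau
=\tfrac13\bigl(y(t)-r\bigr)_+^3 ,
\end{equation}
so $A\ge\varepsilon^3/3$ at $r=y(t)-\varepsilon$. The equation in \eqref{eq:V}
therefore has exactly one solution, and
\[
y(t)-\varepsilon\le R(t,v)\le y(t)+\log K .
\]
Since $y(t)=\mu t+\log|v|$, this is item 1. By the implicit function theorem,
$R$ and $V$ are $\mathcal{C}^1$ on $\{v\ne0\}$.

\textbf{Step 2} (decrease): Let $s\ge t$. By \eqref{eq:flow}, replacing $(t,v)$
by $(s,\Lie(v)(s,t))$ leaves $y$ unchanged and only shortens the interval of
integration to $[s,\infty)$. This cannot increase $A$ at any $r$, so it cannot
increase the root $R$. Thus $e^{p\mu t}V=e^{pR}$ is nonincreasing along nonzero
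solutions of the complete lift, and differentiation gives item 2. Along
solutions in the zero section, $V$ vanishes identically and item 2 is trivial.

\textbf{Step 3} (the zero section): Item 1 shows that $V$ is continuous there.
Let $p>1$ and use bundle coordinates $v=(x,\xi)$. By item 1, $V$ has zero
differential at $\xi=0$. Multiplying $v$ by $c>0$ adds $\log c$ to $y$, hence to
$R$, so $V(t,cv)=c^pV(t,v)$. The first partial derivatives of $V$ are therefore
homogeneous in $\xi$ of degree $p$ or $p-1$. Being continuous for $\xi\ne0$,
they tend to $0$ with $\xi$, locally uniformly in $(t,x)$. So $V$ is
$\mathcal{C}^1$ everywhere.
\end{proof}

This completes the proof of Theorem~\ref{thm:WD} as well.

\begin{remark}[Comparison with earlier proofs]
The FLF of \cite{wuduan} is
\begin{equation}\label{eq:massera}
\int_t^{t+\delta}|\Lie(v)(\tau,t)|^p\,\mathrm{d}\tau ,
\end{equation}
and its analysis takes four lemmas. Lemmas 3 and 4 of that paper derive
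\eqref{eq:lin} by a second order comparison with the exponential map, an
argument also used in \cite[Theorem 1]{wuyi}. The first order formula
\eqref{eq:speed} suffices for this. Lemmas 2 and 5 of \cite{wuduan} prove the
lower estimate $|\Lie(v)(\tau,t)|\ge e^{-L(\tau-t)}|v|$. That whole part of the
argument is replaced here by \eqref{eq:key}.

The lower estimate can be derived more quickly from Gronwall's inequality and
the Levi-Civita identity
$\frac{\mathrm{d}}{\mathrm{d}\tau}|w|^2=2\langle\nabla_wf,w\rangle$ for
$w=\Lie(v)(\tau,t)$, found in \cite{wu,wuyi}. However, no proof based on
\eqref{eq:massera} can rely on UGIES alone. The scalar system $\dot x=-(1+t)x$
is UGIES, yet \eqref{eq:massera} is at most $|v|^p/(p(1+t))$ and violates
\eqref{eq:bounds}. The same loss of coercivity arises for integral metrics
adapted to linear cocycles \cite[Section 2]{anikushin}.
\end{remark}

\begin{remark}[Origin of the ingredients]
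The level $R$ is a differentiable substitute for $\sup_{\tau\ge t}y(\tau)$,
which is the construction of \cite{yoshizawa} in logarithmic form. Truncations
such as $(\,\cdot-r)_+$ are classical in converse Lyapunov theory
\cite{yoshizawa}, and a change of time by a speed factor occurs in Zubov's
method \cite[Section 5]{kellett}. Rescaling until an integral takes a fixed
value is how the Luxemburg norm is defined \cite{luxemburg}. For homogenized and
for implicitly defined Lyapunov functions, see \cite{rosier} and
\cite{polyakov}. Our contribution is the combination
\eqref{eq:A}--\eqref{eq:V} with the bound \eqref{eq:key}, which we have not seen
elsewhere.
\end{remark}

\begin{remark}
Applied to our $V$, Theorem~\ref{thm:direct} returns the constants
$Ke^{\varepsilon}$ and $\mu$, which can be made arbitrarily close to $K$ and
$\lambda$. If $f$ is autonomous, then $V$ does not depend on $t$, since a time
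shift by $h$ adds $\mu h$ to $R$. For $p=2$ on a Riemannian manifold,
\eqref{eq:massera} is quadratic in $v$. That property is not part of
Theorem~\ref{thm:WD}, and we do not claim it for \eqref{eq:V}.
\end{remark}

Finally, the two asymptotic results of \cite{wuduan} reduce to the exponential
one. The reason is the classical principle that a uniformly asymptotically
stable linear system is exponentially stable \cite{khalil}.

\begin{corollary}\label{cor:asym}
The system \eqref{eq:sys} is UGIES under either of the following conditions.
\begin{enumerate}
\item[(a)] There is $\beta\in\mathcal{KL}$ such that
$d(\phi(\tau;t,x_1),\phi(\tau;t,x_2))\le\beta(d(x_1,x_2),\tau-t)$ for all
$\tau\ge t\ge0$ and $x_1,x_2\in\X$, and $\beta(h,s)/h$ converges to a finite
limit $b(s)$ as $h\to0+$, uniformly in $s\ge0$.
\item[(b)] Some candidate FLF satisfies $\Lf V\le-\alpha(V)$ everywhere, with
$\alpha\in\mathcal{K}$.
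\end{enumerate}
If in addition $f$ is $\mathcal{C}^2$, then Theorem~\ref{thm:converse} applies.
\end{corollary}

\begin{proof}
It suffices to find $C,T>0$ such that, for all $\tau\ge t\geq 0$ and $|v|=1$,
\[
|\Lie(v)(\tau,t)|\le C,\qquad|\Lie(v)(t+T,t)|\le\tfrac12 .
\]
Indeed, linearity and \eqref{eq:flow} then give \eqref{eq:lin} with $K=2C$ and
$\lambda=(\log2)/T$.

In case (a), formula \eqref{eq:speed} gives $|\Lie(v)(\tau,t)|\le b(\tau-t)$.
The function $b$ is a uniform limit of nonincreasing functions tending to $0$,
so it has the same two properties. Take $C=b(0)$ and $T$ with $b(T)\le1/2$.

In case (b), $V$ is nonincreasing along the lifted solution and starts at a
value at most $c_2$, so $C=(c_2/c_1)^{1/p}$ will do. Put
$T=c_2/\alpha(c_12^{-p})$. If $|\Lie(v)(t+T,t)|>1/2$, then $V>c_12^{-p}$
throughout $[t,t+T]$. Its final value is then at most
$c_2-T\alpha(c_12^{-p})=0$, a contradiction.
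\end{proof}

Case (a) gives \cite[Theorem 4]{wuduan} without the Lipschitz hypothesis, and
with multiples of powers as the three $\mathcal{K}_\infty$ functions. Case (b)
and Theorem~\ref{thm:direct} give the three assertions of
\cite[Theorem 2]{wuduan}.

\section{Conclusion}

For forward complete $\mathcal{C}^2$ systems on connected Finsler manifolds,
UGIES is equivalent to the existence of an FLF of positive rate. The only
geometry in the proof is the relation between distance and speed. The FLF comes
from the scalar equation \eqref{eq:V}, which yields its bounds, its decrease and
its regularity without any control on how fast solutions approach each other.

\end{document}
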